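# Optimal Quantum Extensions of Classical Divergences and their Additivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gour and Tomamichel showed that every weakly additive extension of a resource measure lies between two regularized extensions. We evaluate both of them for the extension of divergences from probability vectors to finite-dimensional quantum states. For every finite, weakly additive classical divergence we obtain single-copy formulas on pairs of states with equal supports. For every classical relative entropy the formulas contain one real parameter and hold whenever $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$. On this domain we also find the smallest and largest additive extensions, which replace the min and max relative entropies by optimal bounds. The regularized extensions of a relative entropy need not be additive, and we determine exactly when they are. Finally, on pairs with equal supports, we characterize the classical divergences that have only one weakly additive extension.

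*Introduction.* A quantity defined for probability distributions rarely has a single quantum counterpart, so it is useful to know its smallest and largest ones. Gour and Tomamichel [1] developed a framework for this purpose that applies to arbitrary resource measures. For divergences, the minimal extension is obtained by measuring a pair of states, and the maximal extension by preparing it from a classical pair. They showed that the regularizations of these two quantities bound every weakly additive extension [1, Theorem 2], and that every quantum relative entropy lies between $D_{\min}$ and $D_{\max}$ [1, Theorem 3]. Two questions remain: (1) What are the regularized extensions of a given classical divergence? (2) What are the best bounds on a fully additive extension?

Both questions have been answered for a Rényi divergence of one fixed order. The minimal extension is the sandwiched or reverse sandwiched divergence [1–3]. The maximal one is the geometric divergence for orders up to two [4], and Rubboli [5] recently found it for larger orders. Roy [6] has since classified all additive extensions of a fixed order on faithful states. A general classical relative entropy, however, is a mixture of orders [7], and one measurement or preparation must then serve all of them at once. The review [9] notes that regularized quantities are typically additive, but that this is not guaranteed.

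In this paper we answer the first question for all finite, weakly additive classical divergences on pairs with equal supports. For relative entropies we answer both questions on all pairs with finite $D_{\max}$. The two answers differ, because for noncommuting states with equal supports no measurement and no preparation is asymptotically optimal at all orders. We find the exact trade-off between orders, and show that a classical catalyst removes it.

Several ingredients come from earlier work. We use the measurements of [2,3] and the preparations of [4,5]. Choosing measurements according to the running likelihood ratio is an idea from hypothesis testing [10,11], and our analysis of this rule adapts the follow-the-leader bound of online convex optimization [12]. Rubboli [5] also found the rate at which a given classical pair prepares a quantum pair, whereas we optimize over the classical pairs. For equal supports, Theorem 3 below could also be approached through Haapasalo's barycentric decomposition [8]. Our proof is direct and covers singular states.

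*Notations.* All systems are finite dimensional and logarithms are in base two. We write $E=(\rho,\sigma)$ for a pair of states, $E^{\rm r}=(\sigma,\rho)$ for its reverse, and $P=(p,q)$ for a classical pair. A pair is *dominated* if $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$, and *regular* if the two supports are equal. Both classes are closed under channels and tensor products. For such pairs we restrict the space so that $\sigma>0$. We write $E\succeq E'$ if a channel maps $E$ to $E'$. A classical pair $P$ is a *measurement* of $E$ if $E\succeq P$, and a *preparation* of $E$ if $P\succeq E$.

A *divergence* on either class is a function with values in $[0,\infty)$ that is monotone under $\succeq$. It is *weakly additive* if $M(E^{\otimes n})=nM(E)$. A *relative entropy* is a divergence on dominated pairs that is additive under all tensor products and equals $1$ on $(|0\rangle\langle0|,I/2)$. Every relative entropy in the sense of [1] restricts to one. The classical Rényi divergence is denoted by $D_\alpha$, $\alpha\in[0,\infty]$.

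*General framework.* The regularized extensions of a weakly additive classical divergence $M$ are

$$
\underline M^{\rm reg}(E)=\sup\Big\{\tfrac1nM(P):E^{\otimes n}\succeq P\Big\},\qquad
\overline M^{\rm reg}(E)=\inf\Big\{\tfrac1nM(P):P\succeq E^{\otimes n}\Big\},
$$

where $n\in\mathbb N$ and $P$ ranges over the domain of $M$. Taking tensor powers of $P$ shows that these agree with the limits used in [1]. They are the smallest and largest weakly additive extensions of $M$. For $M=D_\alpha$ they equal [1–5]

$$
\underline D_\alpha(E)=\frac1{\alpha-1}\log\begin{cases}\operatorname{Tr}\big(\rho^{\frac{\alpha}{2(1-\alpha)}}\sigma\rho^{\frac{\alpha}{2(1-\alpha)}}\big)^{1-\alpha}&\alpha\le\frac12\\[2pt] \operatorname{Tr}\big(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\sigma^{\frac{1-\alpha}{2\alpha}}\big)^{\alpha}&\alpha\ge\frac12\end{cases}
$$

$$
\overline D_\alpha(E)=\frac1{\alpha-1}\log\begin{cases}\operatorname{Tr}\big[\sigma(\sigma^{-\frac12}\rho\sigma^{-\frac12})^{\alpha}\big]&\alpha\le2\\[2pt] \operatorname{Tr}\big(\rho^{\frac{\alpha}{2(\alpha-1)}}\sigma^{-1}\rho^{\frac{\alpha}{2(\alpha-1)}}\big)^{\alpha-1}&\alpha\ge2\end{cases}
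$$

with the values at $\alpha=0,1,\infty$ defined by limits.

For a classical pair, $(\alpha-1)D_\alpha$ is convex in $\alpha$. For a noncommuting regular pair, we will see that $(\alpha-1)\underline D_\alpha$ has a concave corner at $\frac12$ and $(\alpha-1)\overline D_\alpha$ has one at $2$. The best that a classical pair can do is to follow the maximum of such a curve and a line through its corner. This motivates the following definition.

**Definition 1.** Let $E$ be dominated, $t\in[0,1]$ and $s\ge\overline D_2(E)$. Set

$$
\underline D^{\,t}_\alpha(E)=\min\Big\{\underline D_\alpha(E),\ \Big(1-t+\frac{t\alpha}{1-\alpha}\Big)\underline D_{1/2}(E)\Big\}\quad\text{for }\alpha<1,
$$

$$
\overline D^{\,s}_\alpha(E)=\max\Big\{\overline D_\alpha(E),\ \frac{\overline D_2(E)+(\alpha-2)s}{\alpha-1}\Big\}\quad\text{for }\alpha>1,
$$

where the last fraction is $s$ at $\alpha=\infty$. At all other orders, $\underline D^{\,t}_\alpha=\underline D_\alpha$ and $\overline D^{\,s}_\alpha=\overline D_\alpha$.

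Let $\mathcal C$ be the cone of pairs of nonnegative continuous functions on $[\frac12,\infty]$, ordered pointwise. The *profile* of a regular classical pair is $\mathsf R(P)=(D_\bullet(P),D_\bullet(P^{\rm r}))\in\mathcal C$, where the dot stands for the order.

**Theorem 1.** *Let $M$ be a weakly additive divergence on regular classical pairs. Then $M=\Phi\circ\mathsf R$ for a monotone, positively homogeneous function $\Phi:\mathcal C\to[0,\infty)$. For any such $\Phi$ and any regular pair $E$,*

$$
\underline M^{\rm reg}(E)=\sup_{0<t<1}\Phi\big(\underline D^{\,t}_\bullet(E),\,\underline D^{\,1-t}_\bullet(E^{\rm r})\big),
$$

$$
\overline M^{\rm reg}(E)=\inf_{s>\overline D_2(E),\ s'>\overline D_2(E^{\rm r})}\Phi\big(\overline D^{\,s}_\bullet(E),\,\overline D^{\,s'}_\bullet(E^{\rm r})\big).
$$

The function $\Phi$ depends only on the classical divergence and can often be read off from its definition. For example, $\Phi(f,g)=\min\{f(\frac34),g(\frac34)\}$ represents $\min\{D_{3/4}(p\|q),D_{3/4}(q\|p)\}$. All proofs are given in the Supplemental Material (SM).

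*Applications to relative entropies.* Every classical relative entropy has the form

$$
D_\mu(P)=\int_{[0,\infty]}D_\alpha(P)\,d\mu(\alpha)\tag{1}
$$

on dominated pairs, for a unique probability measure $\mu$. This is a consequence of [7], as explained in the SM. In this case $\rho$ may be singular, and one parameter suffices.

**Theorem 2.** *For every probability measure $\mu$ on $[0,\infty]$ and every dominated pair $E$,*

$$
\underline D_\mu^{\rm reg}(E)=\max_{0\le t\le1}\int\underline D^{\,t}_\alpha(E)\,d\mu(\alpha),\qquad
\overline D_\mu^{\rm reg}(E)=\min_{\overline D_2(E)\le s\le D_{\max}(E)}\int\overline D^{\,s}_\alpha(E)\,d\mu(\alpha).
$$

A fully additive extension obeys stronger bounds.

**Theorem 3.** *Let $\mathbf D$ be a quantum relative entropy that reduces to $D_\mu$. Then on dominated pairs*

$$
D_{\min}\le\underline D_\mu^{\rm reg}\le\int\underline D_\alpha\,d\mu\ \le\ \mathbf D\ \le\ \int\overline D_\alpha\,d\mu\le\overline D_\mu^{\rm reg}\le D_{\max}.\tag{2}
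$$

*Both integrals are relative entropies that reduce to $D_\mu$, so they are its smallest and largest additive extensions. If $\mathbf D$ is a relative entropy on all pairs, as in [1], then $\mathbf D\ge\int\underline D_\alpha\,d\mu$ holds on all pairs.*

The next result says when the inner bounds in (2) improve on the regularized ones.

**Theorem 4.** *On dominated pairs the following hold.*

1. *$\underline D^{\rm reg}_\mu$ is additive if and only if it equals $\int\underline D_\alpha d\mu$, and this happens if and only if $\mu\big([0,\frac12)\big)\,\mu\big((\frac12,1)\big)=0$.*
2. *$\overline D^{\rm reg}_\mu$ is additive if and only if it equals $\int\overline D_\alpha d\mu$, and this happens if and only if $\mu\big((1,2)\big)\,\mu\big((2,\infty)\big)=0$.*
3. *If $\mu$ gives positive mass to $(\frac12-\varepsilon,\frac12)$ and to $(\frac12,\frac12+\varepsilon)$ for all $\varepsilon>0$, then $\underline D^{\rm reg}_\mu(E)<\int\underline D_\alpha(E)d\mu$ for every noncommuting regular $E$. The same condition at $2$ gives $\overline D^{\rm reg}_\mu(E)>\int\overline D_\alpha(E)d\mu$ for these pairs.*
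4. *We have $\int\underline D_\alpha d\mu\le2\underline D_\mu^{\rm reg}$, and no smaller constant works for all $\mu$.*

**Example.** The regularized minimal extension of $\frac12(D_{1/4}+D_{3/4})$ is weakly additive but not additive. The same is true of the regularized maximal extension of $\frac12(D_{3/2}+D_3)$.

*Uniqueness of extensions.* Gour and Tomamichel also asked when an extension is unique. The max relative entropy is a known example [14]. Among weakly additive divergences on regular pairs, it generates all the examples.

**Theorem 5.** *A weakly additive divergence $M$ on regular classical pairs has exactly one weakly additive extension to regular quantum pairs if and only if $M(P)$ is a function of $D_{\max}(P)$ and $D_{\max}(P^{\rm r})$. In that case it has no other monotone extension.*

*Conclusions.* We evaluated the regularized extensions of all weakly additive classical divergences on regular pairs, and found both the regularized and the optimal additive extensions of all classical relative entropies on dominated pairs. The difference between weak and full additivity comes from two corners, at the orders $\frac12$ and $2$. Apart from the lower bound in Theorem 3, we have not treated pairs with infinite $D_{\max}$. Divergences of three or more states are also left open.

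---

# Supplemental Material

## Known results and basic constructions

For a dominated classical pair and $\alpha\in\mathbb R$, put

$$
\psi_P(\alpha)=\log\sum_{x:\,p_x>0}q_x\,(p_x/q_x)^\alpha .
$$

This function is smooth and convex, with $\psi_P(0)\le0=\psi_P(1)$. It equals $(\alpha-1)D_\alpha(P)$ for $\alpha\ge0$, and $\psi_P'\le D_\infty(P)$. If $P$ is regular, then $\psi_{P^{\rm r}}(\alpha)=\psi_P(1-\alpha)$, and $\psi_P$ is strictly convex unless $p=q$.

We use the following results.

**(F1)** [1–5], collected in [5, Secs. I and II]. The functions $\underline D_\alpha$ and $\overline D_\alpha$ are relative entropies and are the regularized extensions of $D_\alpha$. They are continuous and nondecreasing in $\alpha\in[0,\infty]$, with $\underline D_0=D_{\min}$ and $\underline D_\infty=\overline D_\infty=D_{\max}$. For $\alpha<1$, the bound $\overline D_\alpha(E)\le D_\alpha(P)$ also holds for preparations that are not dominated.

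**(F2)** [3, Lemma 3]. Let $\mathcal P_\sigma$ be the pinching by a state $\sigma>0$ with at most $\nu$ distinct eigenvalues. Then $\underline D_\alpha(\rho\|\sigma)\le D_\alpha(\mathcal P_\sigma(\rho)\|\sigma)+2\log\nu$ for $\alpha\in[\frac12,\infty]$.

**(F3)** [7, Theorem 1]. If $P,P'$ are regular and $\mathsf R(P)>\mathsf R(P')$ in both components at every order in $[\frac12,\infty]$, then $P^{\otimes N}\succeq P'^{\otimes N}$ for all large $N$.

**(F4)** [7, Theorem 2]; see [8] for finite alphabets. An additive divergence on regular classical pairs equals $\int D_\alpha(P)\,dm_0+\int D_\alpha(P^{\rm r})\,dm_1$ for finite positive measures $m_0,m_1$ on $[\frac12,\infty]$.

**(F5)** [13, Theorem 4.3]. For $X,Y>0$, let $D(X\|Y)=\operatorname{Tr}X(\log X-\log Y)$ and $\widehat D(X\|Y)=\operatorname{Tr}\big[Yf(Y^{-1/2}XY^{-1/2})\big]$ with $f(x)=x\log x$. Then $D\le\widehat D$, with equality only if $X$ and $Y$ commute.

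We also need Matsumoto's preparation [4]. Given $A\ge0$ and $B>0$, write $B^{-1/2}AB^{-1/2}=\sum_xr_x|x\rangle\langle x|$ and set

$$
q_x=\langle x|B|x\rangle,\qquad p_x=r_xq_x,\qquad\omega_x=B^{1/2}|x\rangle\langle x|B^{1/2}/q_x .
$$

Then $A=\sum_xp_x\omega_x$ and $B=\sum_xq_x\omega_x$. For $(A,B)=E$ we call the resulting pair $\widehat P$. It satisfies $D_\alpha(\widehat P)=\overline D_\alpha(E)$ for $\alpha\le2$ and for $\alpha=\infty$. If $E$ is regular, then so is $\widehat P$, and

$$
2^{\psi_{\widehat P}(\alpha)}=\operatorname{Tr}\big[\sigma(\sigma^{-\frac12}\rho\sigma^{-\frac12})^\alpha\big]=\operatorname{Tr}\big[\rho(\rho^{\frac12}\sigma^{-1}\rho^{\frac12})^{\alpha-1}\big].\tag{3}
$$

Hence $D_\alpha(\widehat P^{\rm r})=\overline D_\alpha(E^{\rm r})$ at the same orders.

**Lemma 1.** *Let $E$ be dominated, of dimension $d$, and put $\delta_m=2+2d\log(m+1)$. The pair $E^{\otimes m}$ has measurements $P_<,P_>$ and a dominated preparation $P_+$ such that*

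$$
\begin{aligned}
D_\alpha(P_<)&\ge m\underline D_\alpha(E)-\delta_m&&(0\le\alpha\le\tfrac12),\\
D_\alpha(P_>)&\ge m\underline D_\alpha(E)-\delta_m&&(\tfrac12\le\alpha\le\infty),\\
D_\alpha(P_+)&\le m\overline D_\alpha(E)+\delta_m&&(2\le\alpha\le\infty).
\end{aligned}
$$

*If $E$ is regular, these pairs are regular, and $D_\alpha(P_<^{\rm r})\ge m\underline D_\alpha(E^{\rm r})-\delta_m$ for $\alpha\ge\frac12$.*

*Proof.* In this proof $\rho$ and $\sigma$ denote the $m$-th tensor powers. Each has at most $\nu=(m+1)^d$ distinct eigenvalues. Take $P_>=(\mathcal P_\sigma(\rho),\sigma)$ and $P_<=(\rho,\mathcal P_\rho(\sigma))$, written in common eigenbases. The claims on $P_>$ and $P_<^{\rm r}$ follow from (F2).

The map $\mathcal P_\rho$ is a uniform average of at most $\nu$ unitary conjugations. The function $X\mapsto\operatorname{Tr}X^{1-\alpha}$ is subadditive on positive matrices for $0<\alpha<1$. Therefore $\operatorname{Tr}\mathcal P_\rho(X)^{1-\alpha}\le\nu^\alpha\operatorname{Tr}X^{1-\alpha}$. Taking $X=\rho^{\frac\alpha{2(1-\alpha)}}\sigma\rho^{\frac\alpha{2(1-\alpha)}}$ proves the claim on $P_<$, with $\alpha=0$ following by continuity.

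For $P_+$ we modify the preparation of [5] so that it preserves regularity. Let $\tau=\mathcal P_\rho(\sigma^{-1})^{-1}/(2\nu)$ and $\eta=2^{-D_{\max}(\rho\|\sigma)-1}$. The pinching inequality $\sigma^{-1}\le\nu\mathcal P_\rho(\sigma^{-1})$ gives $\tau\le\sigma/2$, and so $\eta\rho\le\sigma/2\le\sigma-\tau$. Apply Matsumoto's construction to each summand of

$$
(\rho,\sigma)=\big((1-\eta)\rho,\ \tau\big)+\big(\eta\rho,\ \sigma-\tau\big),
$$

and let $P_+$ consist of both sets of outcomes. It is regular if $\rho>0$. The first summand commutes, and all likelihood ratios of the second are at most one. For $\alpha\ge2$ we obtain

$$
2^{\psi_{P_+}(\alpha)}\le(2\nu)^{\alpha-1}\operatorname{Tr}\Big[\mathcal P_\rho\big(\rho^{\frac{\alpha}{2(\alpha-1)}}\sigma^{-1}\rho^{\frac{\alpha}{2(\alpha-1)}}\big)\Big]^{\alpha-1}+1\le(4\nu)^{\alpha-1}\,2^{(\alpha-1)m\overline D_\alpha(E)},
$$

because pinching contracts Schatten norms and $\overline D_\alpha\ge0$. The case $\alpha=\infty$ follows by taking the limit. ∎

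## Adaptive combinations of classical pairs

Fix dominated classical pairs $P_0,\dots,P_k$ and thresholds $s_1<\dots<s_k$. Put $s_0=-\infty$, $s_{k+1}=+\infty$ and $\psi_j=\psi_{P_j}$. Consider the following experiment with $n$ rounds, in which $\ell_i$ is the sum of the log-likelihood ratios $\log(p_x/q_x)$ of the first $i$ outcomes.

1. Draw $J\in\{0,\dots,k\}$ uniformly, and sample from $P_J$ in the first $n_0=\lceil\sqrt n\rceil$ rounds.
2. After each round $i\ge n_0$, sample from the pair $P_j$ for which $s_j\le\ell_i/i<s_{j+1}$.

Let $S_n$ be the pair of distributions of the whole record, including $J$. Its log-likelihood ratio is $\ell_n$. It is dominated, and it is regular if all $P_j$ are.

If every $P_j$ is a measurement of $E$, then $S_n$ is a measurement of $E^{\otimes n}$. Likewise, if every $P_j$ is a preparation of $E$, then $S_n$ is a preparation of $E^{\otimes n}$. To see this, apply in each round the preparation channel of the pair used in that round. Averaging over the last outcome gives $\rho$, or respectively $\sigma$, whatever the earlier record was. The claim follows by induction on the rounds.

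**Lemma 2.** *The pairs $S_n$ have the following properties.*

*(a) Let $K$ be a compact interval containing $\beta_1<\dots<\beta_k$, and put $\beta_0=-\infty$, $\beta_{k+1}=\infty$. Let $\Psi$ be convex and Lipschitz on $K$, with subgradient $s_j$ at $\beta_j$ for $1\le j\le k$. If $\psi_j\le\Psi$ on $K\cap[\beta_j,\beta_{j+1}]$ for every $j$, then $\limsup_n\frac1n\psi_{S_n}\le\Psi$ on $K$.*

*(b) If $s_j<\psi_j'(\gamma)<s_{j+1}$, then $\liminf_n\frac1n\psi_{S_n}(\gamma)\ge\psi_j(\gamma)$.*

*(c) We have $\limsup_n\frac1nD_\infty(S_n)\le\max\{s_k,D_\infty(P_k)\}$. If all $P_j$ are regular, then also $\limsup_n\frac1nD_\infty(S_n^{\rm r})\le\max\{-s_1,D_\infty(P_0^{\rm r})\}$.*

*Proof.* Only records with positive $p$-probability matter. The log-likelihood ratios of their outcomes take finitely many finite values.

**(a)** Since the $s_j$ increase strictly, there is a strongly convex $C^1$ function $\Theta\ge\Psi$ on $K$ with $\Theta'(\beta_j)=s_j$. The functions $(1-\varepsilon)\Psi+\varepsilon\Theta$ satisfy the hypotheses and tend to $\Psi$ as $\varepsilon\to0$. We may therefore assume that $\Psi(\alpha)-\kappa\alpha^2$ is convex for some $\kappa>0$.

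Given a record of length $i\ge n_0$, let $\alpha_i$ be the unique maximizer on $K$ of $G_i(\alpha)=\alpha\ell_i-i\Psi(\alpha)$. Then

$$
G_i(\alpha)\le G_i(\alpha_i)-\kappa i(\alpha-\alpha_i)^2 .
$$

Suppose that $P_j$ is used next, so that $s_j\le\ell_i/i<s_{j+1}$. The subgradient conditions give $\alpha_i\in[\beta_j,\beta_{j+1}]$, and hence $\psi_j(\alpha_i)\le\Psi(\alpha_i)$.

A next outcome with log-likelihood ratio $y$ adds the function $\alpha y-\Psi(\alpha)$ to $G_i$. This function is $C$-Lipschitz for a constant $C$ independent of $i$ and $n$. Therefore

$$
\max_KG_{i+1}\le\max_KG_i+\alpha_iy-\Psi(\alpha_i)+\frac{C^2}{4\kappa i}.
$$

The $q$-weighted sum of $2^{\alpha_iy-\Psi(\alpha_i)}$ over the next outcome is $2^{\psi_j(\alpha_i)-\Psi(\alpha_i)}\le1$.

Let $Z_i$ be the $q$-weighted sum of $2^{\max_KG_i}$ over records of length $i$. We have shown that $\log Z_{i+1}\le\log Z_i+C^2/(4\kappa i)$. Since $\log Z_{n_0}\le O(\sqrt n)$, also $\log Z_n\le O(\sqrt n)$. Finally, $\psi_{S_n}(\alpha)-n\Psi(\alpha)\le\log Z_n$ for every $\alpha\in K$.

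**(b)** Keep only the records with $J=j$ in which $P_j$ is used throughout. Their contribution to $2^{\psi_{S_n}(\gamma)}$ is

$$
\frac{2^{n\psi_j(\gamma)}}{k+1}\,\Pr\big[s_j\le\ell_i/i<s_{j+1}\ \text{ for all }n_0\le i<n\big].
$$

Here the outcomes are independent, with the tilted law of $P_j$ proportional to $q_x(p_x/q_x)^\gamma$. Under this law the mean log-likelihood ratio is $\psi_j'(\gamma)$. The probability thus tends to one by the strong law of large numbers.

**(c)** Let $i\ge n_0$ be the last round with $\ell_i<s_ki$. From round $i+2$ on, only $P_k$ is used. Hence $\ell_n\le s_ki+(n-i)D_\infty(P_k)+O(1)$. If there is no such round, then $\ell_n\le nD_\infty(P_k)+O(\sqrt n)$. The bound on $-\ell_n$ is proved in the same way. ∎

## Optimal measurements and preparations

In this section $E$ is dominated and $\rho\ne\sigma$. We put $c=\underline D_{1/2}(E)>0$ and

$$
L_t(\alpha)=-c\,[\,t\alpha+(1-t)(1-\alpha)\,].
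$$

For $0\le\alpha<1$, Definition 1 reads $(\alpha-1)\underline D^{\,t}_\alpha=\max\{(\alpha-1)\underline D_\alpha,\,L_t(\alpha)\}$. For regular $E$, reversal replaces $\alpha$ by $1-\alpha$ and $t$ by $1-t$ in this expression.

**Proposition 1 (Converse).**

1. *If $E^{\otimes n}\succeq P$, there is $t\in[0,1]$ with $D_\alpha(P)\le n\underline D^{\,t}_\alpha(E)$ for all $\alpha\in[0,\infty]$. If $E$ is regular, one can take $t\in(0,1)$ and also have $D_\alpha(P^{\rm r})\le n\underline D^{\,1-t}_\alpha(E^{\rm r})$.*
2. *If $P\succeq E^{\otimes n}$ and $P$ is dominated, there is $s\ge\overline D_2(E)$ with $D_\alpha(P)\ge n\overline D^{\,s}_\alpha(E)$ for all $\alpha\in[0,\infty]$. If $P$ is regular, one can take $s>\overline D_2(E)$.*

*Proof.* The bounds by $n\underline D_\alpha$ and $n\overline D_\alpha$ follow from (F1), so only the lines need to be considered.

For part 1 we may assume $p\neq q$. Write the tangent to $\psi_P$ at $\frac12$ as $-a\alpha-b(1-\alpha)$. It lies below $\psi_P$, which is nonpositive at $0$ and $1$, so $a,b\ge0$. Moreover $0<a+b=D_{1/2}(P)\le nc$. With $t=a/(a+b)$ we get $\psi_P\ge nL_t$ on $[0,1]$, which proves both inequalities. For regular $P$, strict convexity gives $a,b>0$.

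For part 2, take $s=\psi_P'(2)/n$. Convexity gives $ns\ge\psi_P(2)-\psi_P(1)\ge n\overline D_2(E)$, and the first inequality is strict for regular $P$. The tangent at $2$ gives $\psi_P(\alpha)\ge n[\overline D_2(E)+(\alpha-2)s]$. Finally, $D_\infty(P)\ge ns$. ∎

**Proposition 2 (Achievability).** *Let $\varepsilon>0$, $t\in(0,1)$ and $s>\overline D_2(E)$.*

1. *Some $E^{\otimes N}$ has a measurement $P$ with $\frac1ND_\alpha(P)\ge\underline D^{\,t}_\alpha(E)-\varepsilon$ for all $\alpha\in[0,\infty]$. If $E$ is regular, one can also have $\frac1ND_\alpha(P^{\rm r})\ge\underline D^{\,1-t}_\alpha(E^{\rm r})-\varepsilon$ for all $\alpha$.*
2. *Some $E^{\otimes N}$ has a dominated preparation $P$ with $\frac1ND_\alpha(P)\le\overline D^{\,s}_\alpha(E)+\varepsilon$ for all $\alpha\in[0,\infty]$. If $E$ is regular and $s'>\overline D_2(E^{\rm r})$, one can take $P$ regular and also have $\frac1ND_\alpha(P^{\rm r})\le\overline D^{\,s'}_\alpha(E^{\rm r})+\varepsilon$ for all $\alpha$.*

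*Proof.* The target functions are continuous on $[0,\infty]$. At $\alpha=1$ this holds because the second entries in Definition 1 tend to $+\infty$ and $-\infty$, respectively. Since $D_\alpha(P)$ is nondecreasing in $\alpha$, it suffices to prove the bounds with error $\varepsilon/2$ on a sufficiently fine finite grid that avoids $1$. The grid contains $0$ in part 1 and $\infty$ in part 2.

We take $P=S_n$, built from the pairs of Lemma 1, with $N=mn$. The construction will not depend on the order. It is therefore enough to prove the bound at each fixed order, letting first $n\to\infty$ and then $m\to\infty$.

**Part 1.** Use $(P_0,P_1)=(P_<,P_>)$ and the threshold $s_1=m(1-2t)c$, which is the slope of $mL_t$. Take $K=[0,1]$ and $\beta_1=\frac12$, and define

$$
\Psi=\max\{mL_t+\delta_m,\ \psi_j\}\quad\text{on }K\cap[\beta_j,\beta_{j+1}].
$$

By Lemma 1, both $\psi_0(\frac12)$ and $\psi_1(\frac12)$ are at most $mL_t(\frac12)+\delta_m$. Thus $\Psi$ is convex on each side of $\frac12$, and the line $mL_t+\delta_m$ supports it at $\frac12$. It follows that $\Psi$ is convex on $K$, with subgradient $s_1$ at $\frac12$.

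Lemma 1 also gives $\Psi(\alpha)\le m(\alpha-1)\underline D^{\,t}_\alpha(E)+\delta_m$. Since $\delta_m/m\to0$, Lemma 2(a) proves the bounds for $\alpha<1$ in both directions. The reversed bound at $\alpha=0$ is trivial, because its target is zero.

For $1<\gamma<\infty$ and large $m$, convexity and $t>0$ give

$$
\psi_1'(\gamma)\ge D_\gamma(P_>)\ge mc-\delta_m>s_1 .
$$

By Lemma 2(b), $\liminf_n\frac1nD_\gamma(S_n)\ge D_\gamma(P_>)\ge m\underline D_\gamma(E)-\delta_m$. If $E$ is regular, then $t<1$ gives in the same way

$$
\psi_0'(1-\gamma)\le-D_\gamma(P_<^{\rm r})\le-mc+\delta_m<s_1 .
$$

Lemma 2(b) at the order $1-\gamma$ then proves the reversed bound.

**Part 2.** Suppose first that $E$ is regular. Construct $P_+$ for $E^{\rm r}$ and let $P_-$ be its reverse, which is a preparation of $E^{\otimes m}$. Use

$$
(P_0,P_1,P_2)=(P_-,\widehat P^{\otimes m},P_+),\qquad(s_1,s_2)=(-ms',ms),\qquad(\beta_1,\beta_2)=(-1,2).
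$$

Define the lines $\Lambda_+(\alpha)=\overline D_2(E)+(\alpha-2)s$ and $\Lambda_-(\alpha)=\overline D_2(E^{\rm r})-(\alpha+1)s'$. On $K=[-A,A]$, with $A>2$ arbitrary, set

$$
\Psi=\max\{m\Lambda_++\delta_m,\ m\Lambda_-+\delta_m,\ \psi_j\}\quad\text{on }K\cap[\beta_j,\beta_{j+1}].
$$

We have $\Lambda_-<0$ on $[1,\infty)$ and $\Lambda_+<0$ on $(-\infty,0]$. Together with Lemma 1, this shows that the first entry attains the maximum at $2$ and the second attains it at $-1$. As in part 1, $\Psi$ is convex and has the required subgradients.

For $1<\alpha\le A$ we have $\Psi(\alpha)\le m(\alpha-1)\overline D^{\,s}_\alpha(E)+\alpha\delta_m$. The same bound holds for $\Psi(1-\alpha)$ with $E^{\rm r}$ and $s'$ in place of $E$ and $s$. Lemma 2(a) therefore proves both claims for $1<\alpha<\infty$. Lemma 2(c) proves them for $\alpha=\infty$.

For $\gamma\in[0,1]$,

$$
-s'<-D_1(\widehat P^{\rm r})=\psi'_{\widehat P}(0)\le\psi'_{\widehat P}(\gamma)\le\psi'_{\widehat P}(1)=D_1(\widehat P)<s .
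$$

Lemma 2(b) gives $\liminf_n\frac1n\psi_{S_n}(\gamma)\ge m\psi_{\widehat P}(\gamma)$, which proves both claims for $\alpha<1$.

If $E$ is only dominated, omit $P_-$, $\Lambda_-$, the threshold $-ms'$ and the order $-1$, and take $K=[0,A]$. The same argument proves the claim on $D_\alpha(P)$. ∎

## Proof of Theorem 1

We first show that for regular classical pairs and $\lambda>0$,

$$
\lambda\,\mathsf R(P')\le\mathsf R(P)\quad\Longrightarrow\quad\lambda M(P')\le M(P).\tag{4}
$$

If $p'=q'$, then $P'$ and $P'^{\otimes2}$ are interconvertible, so $M(P')=0$. Otherwise $\mathsf R(P')$ is strictly positive. For positive integers with $k/l<\lambda$, (F3) then gives $P^{\otimes lN}\succeq P'^{\otimes kN}$ for large $N$. Hence $kM(P')\le lM(P)$, and (4) follows.

Now define

$$
\Phi(f)=\sup\{\lambda M(P):\lambda>0,\ \lambda\mathsf R(P)\le f\},\qquad f\in\mathcal C.
$$

This function is monotone and positively homogeneous. By (4), $\Phi(\mathsf R(P))=M(P)$. It is finite because every $f$ lies below a multiple of some profile.

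Let $\Phi$ be any function with these properties. If $\rho=\sigma$, both sides of both formulas vanish, so assume $\rho\ne\sigma$. Proposition 1, with its second part applied to both $P$ and $P^{\rm r}$, shows that $\underline M^{\rm reg}$ is at most the stated supremum and $\overline M^{\rm reg}$ is at least the stated infimum.

On $[\frac12,\infty]$ all the target functions are at least $c$. Proposition 2 thus provides measurements whose profile, divided by $N$, is at least $1-\varepsilon/c$ times the target. It also provides preparations for which this ratio is at most $1+\varepsilon/c$. Monotonicity and homogeneity of $\Phi$ give the opposite inequalities as $\varepsilon\to0$. ∎

## Classical relative entropies and classical catalysts

**Existence of the representation (1).** Apply (F4) to a classical relative entropy $\mathbf D$, and consider $P_\varepsilon=((1-\varepsilon,\varepsilon),(\frac12,\frac12))$. Data processing and normalization give $\mathbf D(P_\varepsilon)\le1$. Since $D_1(P_\varepsilon^{\rm r})\to\infty$ as $\varepsilon\to0$, we have $m_1([1,\infty])=0$.

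For $\alpha\in[\frac12,1)$ we have $D_\alpha(P^{\rm r})=\frac\alpha{1-\alpha}D_{1-\alpha}(P)$. Hence $\mathbf D=\int D_\alpha\,d\mu'$ on regular pairs, for a positive measure $\mu'$ on $(0,\infty]$. As $D_\alpha(P_\varepsilon)\to1$ for $\alpha>0$, Fatou's lemma shows that $\mu'$ has mass at most one. Let $\mu$ be $\mu'$ with the missing mass placed at $0$. Since $D_0$ vanishes on regular pairs, (1) holds for them.

A dominated pair is interconvertible with $P_*\otimes((1,0),(\lambda,1-\lambda))$, where $\lambda=q(\operatorname{supp}p)$ and $P_*$ is the regular pair obtained by conditioning on $\operatorname{supp}p$. On the second factor every relative entropy equals $-\log\lambda$. Indeed, its value is monotone in $\lambda$, turns products into sums, and is $1$ at $\lambda=\frac12$. This proves (1) on all dominated pairs.

**The catalyst.** Fix $\beta\in(0,\infty)$ and $N>1$. Let $U=(u,u')$ be the binary pair with $u_1/u_0=N^{1-\beta}$ and $u'_1/u'_0=N^{-\beta}$. Given dominated classical pairs $P_j=(p^j,q^j)$, $j=0,1$, put

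$$
V=\big(u_0p^0\oplus u_1p^1,\ u_0'q^0\oplus u_1'q^1\big),\qquad\Delta_N(\alpha)=D_\alpha(V)-D_\alpha(U).
$$

**Lemma 3.** *The number $\Delta_N(\alpha)$ lies between $D_\alpha(P_0)$ and $D_\alpha(P_1)$. As $N\to\infty$, it tends to $D_\alpha(P_0)$ for $\alpha<\beta$ and to $D_\alpha(P_1)$ for $\beta<\alpha\le\infty$.*

*Proof.* For finite $\alpha\neq1$,

$$
\Delta_N(\alpha)=\frac1{\alpha-1}\log\sum_jw_j\,2^{(\alpha-1)D_\alpha(P_j)},
$$

where $w$ is the probability vector with $w_1/w_0=N^{\alpha-\beta}$. At $\alpha=1$ it equals $\sum_jw_jD_1(P_j)$. At $\alpha=\infty$ it equals $\max\{D_\infty(P_0)-\log N,\ D_\infty(P_1)\}$. Both claims follow from these expressions. ∎

**Uniqueness in (1).** Take $P_0$ trivial and $P_1=((1,0),(\frac12,\frac12))$. Then $D_\mu(V)-D_\mu(U)\to\mu((\beta,\infty])$ whenever $\beta$ is not an atom of $\mu$. The classical values therefore determine $\mu$.

## Proof of Theorem 2

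The case $\rho=\sigma$ is trivial. Otherwise, integrate the bounds of Propositions 1 and 2 against $\mu$. By dominated convergence, the two integrals in the theorem are continuous in $t\in[0,1]$ and in $s\ge\overline D_2(E)$. The open ranges in Proposition 2 may thus be closed. This gives the first formula, and it gives the second with an infimum over all $s\ge\overline D_2(E)$.

Suppose $s\ge D_{\max}(E)$. Since $\psi'_{\widehat P}\le D_{\max}(E)$, we have

$$
\overline D^{\,s}_\alpha(E)=\overline D_\alpha(E)\qquad\text{for }\alpha\le2.\tag{5}
$$

For $\alpha\ge2$, the quantity $\overline D^{\,s}_\alpha$ is nondecreasing in $s$. The infimum is therefore attained in $[\overline D_2(E),D_{\max}(E)]$. ∎

*Remark.* In [1] a classical relative entropy $\mathbf D$ is defined on all pairs, so preparations that are not dominated are also allowed. They do not lower the value. Such a preparation $P$ of $E^{\otimes n}$ can be processed into the dominated pairs $(p,(1-\varepsilon)q+\varepsilon p)$, so Fatou's lemma gives $\mathbf D(P)\ge\int D_\alpha(P)d\mu$. The integrand is infinite for $\alpha\ge1$, and it is at least $n\overline D_\alpha(E)$ for $\alpha<1$ by (F1).

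## Proof of Theorem 3

Apply Lemma 3 with $\beta=\frac12$ and $(P_0,P_1)=(P_<,P_>)$. Reading the outcome of $U$ and then performing the corresponding measurement shows that $E^{\otimes m}\otimes U\succeq V$. Additivity and data processing give

$$
m\mathbf D(E)\ge D_\mu(V)-D_\mu(U)=\int\Delta_N(\alpha)\,d\mu(\alpha).
$$

By Lemmas 1 and 3, $\liminf_N\Delta_N(\alpha)\ge m\underline D_\alpha(E)-\delta_m$ at every order. This includes $\alpha=\frac12$, where both measurements satisfy the bound. Apply Fatou's lemma, divide by $m$ and let $m\to\infty$. The result is $\mathbf D(E)\ge\int\underline D_\alpha(E)d\mu$.

Next take $\beta=2$ and $(P_0,P_1)=(\widehat P^{\otimes m},P_+)$. Keeping the label $j$ and applying the corresponding preparation shows that $V\succeq E^{\otimes m}\otimes U$. Hence $m\mathbf D(E)\le\int\Delta_N\,d\mu$. The functions $\Delta_N$ are bounded uniformly in $N$, and $\limsup_N\Delta_N(\alpha)\le m\overline D_\alpha(E)+\delta_m$ at every order. The upper bound follows in the same way.

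The other inequalities in (2) follow from Theorem 2, because

$$
D_{\min}\le\underline D^{\,0}_\alpha,\qquad\underline D^{\,t}_\alpha\le\underline D_\alpha,\qquad\overline D_\alpha\le\overline D^{\,s}_\alpha\le D_{\max}
$$

in the stated parameter ranges. By (F1), both integrals are relative entropies that reduce to $D_\mu$.

Finally, let $E$ be a pair that is not dominated. As in [1], $\underline D_\alpha(E)$ is given by the same trace formulas for $\alpha<1$ and is infinite for $\alpha\ge1$. The pair $E_\varepsilon=(\rho,(1-\varepsilon)\sigma+\varepsilon\rho)$ is dominated, and $E\succeq E_\varepsilon$. For $\alpha<1$, continuity of the traces in $\sigma$ gives $\underline D_\alpha(E_\varepsilon)\to\underline D_\alpha(E)$ as $\varepsilon\to0$. For $\alpha\ge1$, measuring the projector onto $\ker\sigma$ shows that $\underline D_\alpha(E_\varepsilon)\to\infty$. Fatou's lemma now extends the lower bound to $E$. ∎

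## Proof of Theorem 4

If a regularized extension is additive, then it is a relative entropy that reduces to $D_\mu$. By (2), it then equals the adjacent integral. The converse is immediate, since the integrals are additive.

The optima in Theorem 2 are attained. Equality at a pair $E$ therefore holds exactly when some $t$ satisfies $\underline D^{\,t}_\alpha(E)=\underline D_\alpha(E)$ for $\mu$-almost every $\alpha$. The same criterion applies to the maximal extension with some $s$.

**Part 1.** Monotonicity in $\alpha$ gives $\underline D^{\,0}_\alpha=\underline D_\alpha$ outside $(\frac12,1)$. For $\alpha\in[\frac12,1)$, convexity and $\psi_P(0)\le0$ give $D_\alpha(P)\le\frac\alpha{1-\alpha}D_{1/2}(P)$. This inequality passes to the regularized extensions, so $\underline D^{\,1}_\alpha=\underline D_\alpha$ outside $[0,\frac12)$. The condition on $\mu$ is therefore sufficient.

For necessity, take $\rho=|u\rangle\langle u|$ and $\sigma>0$ such that $u$ is not an eigenvector of $\sigma$. For $\alpha\le\frac12$ we have $\underline D_\alpha=c=-\log\langle u|\sigma|u\rangle$. For $\alpha\in(\frac12,1)$, the strict Jensen inequality gives

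$$
\underline D_\alpha=\frac\alpha{\alpha-1}\log\langle u|\sigma^{\frac{1-\alpha}\alpha}|u\rangle>c .
$$

If $t>0$, then $\underline D^{\,t}_\alpha<\underline D_\alpha$ on all of $[0,\frac12)$. If $t=0$, the same strict inequality holds on all of $(\frac12,1)$. Equality thus fails when $\mu$ charges both intervals.

**Part 2.** For $s=\overline D_2(E)$ we have $\overline D^{\,s}_\alpha=\overline D_\alpha$ outside $(1,2)$. For $s=D_{\max}(E)$ the same holds outside $(2,\infty)$, by (5). This proves sufficiency.

For necessity, choose compact intervals $I_1\subset(1,2)$ and $I_2\subset(2,\infty)$ of positive measure. Put $\overline\psi(\alpha)=(\alpha-1)\overline D_\alpha$, and consider the positive definite matrices

$$
\rho=\operatorname{diag}(1,r),\qquad\sigma=\big(|w\rangle\langle w|+\delta I\big)^{-1},\qquad w=(1,1/r)^T .
$$

Normalizing them only adds an affine function to $\overline\psi$, which does not affect the argument. Using (3), as $\delta\to0$ we find

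$$
2^{\overline\psi(\alpha)}\to\begin{cases}2\,(1+1/r)^{\alpha-2}&\alpha\in I_1\cup\{2\},\\[2pt]\big(1+r^{\frac{2-\alpha}{\alpha-1}}\big)^{\alpha-1}&\alpha\in I_2,\end{cases}
$$

uniformly on these sets. For large $r$ and small $\delta$, the function $\overline\psi$ is therefore uniformly close to $1$ on $I_1\cup\{2\}$ and to $0$ on $I_2$.

Consider a line through $(2,\overline\psi(2))$. If it is at most $\overline\psi$ at some point of $I_1$, its slope is at least $-o(1)$. If it is at most $\overline\psi$ at some point of $I_2$, its slope is below a fixed negative constant. These conditions are incompatible. Every such line thus lies strictly above $\overline\psi$ on all of $I_1$ or on all of $I_2$, and equality fails for every $s$.

**Part 3.** Let $E$ be regular and noncommuting. We show that at each junction the left derivative exceeds the right derivative. Every line through the junction then lies strictly above the curve on a one-sided punctured neighborhood, which has positive measure by assumption. The criterion above gives the claim.

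At $\alpha=2$, put $Y=\rho\sigma^{-1}\rho$. Differentiating (3) and the formula for $\alpha\ge2$ gives

$$
\overline\psi'(2^-)=\frac{\widehat D(Y\|\rho)}{\operatorname{Tr}Y},\qquad\overline\psi'(2^+)=\frac{D(Y\|\rho)}{\operatorname{Tr}Y}.
$$

Since $[Y,\rho]=\rho[\sigma^{-1},\rho]\rho\neq0$, the first number is larger by (F5).

At $\alpha=\frac12$, put $A=(\rho^{1/2}\sigma\rho^{1/2})^{1/2}$, $B=(\sigma^{1/2}\rho\sigma^{1/2})^{1/2}$ and $F=\operatorname{Tr}A=\operatorname{Tr}B$. For $\underline\psi(\alpha)=(\alpha-1)\underline D_\alpha$, differentiation gives

$$
\underline\psi'(\tfrac12^-)=-\frac2FD(A\|\rho),\qquad\underline\psi'(\tfrac12^+)=\frac2FD(B\|\sigma).
$$

The matrix $T=\sigma^{-1/2}B\sigma^{-1/2}$ satisfies $T\sigma T=\rho$. Both $T^{-1}$ and $\rho^{-1/2}A\rho^{-1/2}$ are positive solutions of $X\rho X=\sigma$, so they coincide. Consequently

$$
\widehat D(B\|\sigma)=\operatorname{Tr}[\sigma T\log T]=-\widehat D(A\|\rho).
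$$

The matrix $B$ does not commute with $\sigma$, because $\rho$ does not. By (F5), $D(A\|\rho)+D(B\|\sigma)<0$, which is the required inequality.

**Part 4.** At each order, at least one of $\underline D^{\,0}_\alpha$ and $\underline D^{\,1}_\alpha$ equals $\underline D_\alpha$, as shown in part 1. Both are nonnegative, which gives the factor two.

For sharpness, let $\mu$ have mass $1-\varepsilon$ at $\varepsilon$ and mass $\varepsilon$ at $1-\varepsilon$, with $0<\varepsilon<\frac12$. The second entry in the definition of $\underline D^{\,t}_\alpha$ integrates to $c$ for every $t$, so $\underline D_\mu^{\rm reg}\le c$. For two distinct nonorthogonal pure states, $\underline D_\varepsilon=c$ and $\underline D_{1-\varepsilon}=\frac{1-\varepsilon}\varepsilon c$. Their integral is $2(1-\varepsilon)c$. These quantities are continuous in $\sigma$, so dominated pairs give ratios arbitrarily close to two. ∎

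## Proof of Theorem 5

Suppose that $M$ is a function of the two max relative entropies. Let $x_+$ and $x_-$ solve $\rho x=r\sigma x$ for the largest and smallest $r$. Complete small multiples of $|x_\pm\rangle\langle x_\pm|$ to a POVM. The resulting measurement of $E$ has the same two max relative entropies as $E$, and so does the preparation $\widehat P$. Thus $M$ takes the same value on both classical pairs. Every monotone extension lies between these two values, so it is unique.

Conversely, suppose that $\underline M^{\rm reg}=\overline M^{\rm reg}$. Let $P$ and $P'$ be regular classical pairs with

$$
D_\infty(P)=D_\infty(P')=a,\qquad D_\infty(P^{\rm r})=D_\infty(P'^{\rm r})=b.
$$

We must show that $M(P)=M(P')$. If $a$ or $b$ is zero, both pairs are trivial, so assume $a,b>0$. Fix $\varepsilon\in(0,1)$.

Let $B_N=(p,q)$ be the binary pair with likelihood ratios $2^{Na}$ and $2^{-Nb}$. All likelihood ratios of $P^{\otimes N}$ lie between these two, so $B_N\succeq P^{\otimes N}$. Also,

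$$
D_2(B_N)\ge Na+\log p_1\ge Na+\log(1-2^{-Nb}).
$$

Fix $N$ so large that $D_2(B_N)\ge(1-\varepsilon)Na$ and, by symmetry, $D_2(B_N^{\rm r})\ge(1-\varepsilon)Nb$. For unit vectors $u,v\in\mathbb C^2$ at a small angle $\theta>0$, define

$$
E_\theta=\big(p_1|u\rangle\langle u|+p_2|v\rangle\langle v|,\ \ q_1|u\rangle\langle u|+q_2|v\rangle\langle v|\big).
$$

This pair is regular. Its Matsumoto preparation is $B_N$ for every such $\theta$, since the vectors $\sqrt{q_1}\,\sigma^{-1/2}u$ and $\sqrt{q_2}\,\sigma^{-1/2}v$ form an orthonormal eigenbasis of $X=\sigma^{-1/2}\rho\sigma^{-1/2}$.

It follows that $\overline D_\alpha(E_\theta)\ge ND_\alpha(P)$ for $\alpha\le2$, and $\overline D_\alpha(E_\theta)\ge(1-\varepsilon)Na\ge(1-\varepsilon)ND_\alpha(P)$ for $\alpha\ge2$. The corresponding bounds hold for the reversed pairs. By (F1) and (4),

$$
\overline M^{\rm reg}(E_\theta)\ge(1-\varepsilon)NM(P).
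$$

Now choose a finite $\gamma>1$ with $a\le(1+\varepsilon)D_\gamma(P')$ and $b\le(1+\varepsilon)D_\gamma(P'^{\rm r})$. For $\alpha\ge\gamma$ we then have

$$
\underline D_\alpha(E_\theta)\le Na\le(1+\varepsilon)ND_\alpha(P').
$$

As $\theta\to0$ with $u$ fixed, $\sigma\to|u\rangle\langle u|$, while $X$ stays bounded and $\operatorname{Tr}[\sigma X]=1$. Hence $\langle u|X|u\rangle\to1$ and $\operatorname{Tr}(\sigma^{\frac1{2\gamma}}X\sigma^{\frac1{2\gamma}})^\gamma\to1$. This means that $\underline D_\gamma(E_\theta)\to0$. For small $\theta$ and $\frac12\le\alpha\le\gamma$ we thus have $\underline D_\alpha(E_\theta)\le ND_{1/2}(P')\le ND_\alpha(P')$. The corresponding bounds again hold for the reversed pairs, so (F1) and (4) give

$$
\underline M^{\rm reg}(E_\theta)\le(1+\varepsilon)NM(P').
$$

The two extensions agree by assumption. Letting $\varepsilon\to0$ gives $M(P)\le M(P')$, and exchanging $P$ and $P'$ completes the proof. ∎
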